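# The Exact Sample Size for Regularizers without Spurious Stationary Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-convex regularizer is useful to a local method when all of its stationary solutions are accurate. We ask how many samples are needed before any such regularizer exists. For sparse regression with a Gaussian design and $m\sim2\beta s\log(n/s)$ samples, we determine the best error that a regularizer can guarantee at all approximate stationary solutions. The lower bound covers every lower semicontinuous regularizer on a bounded domain, with no assumption of convexity, separability or computability. It also produces exact local minimizers. The matching regularizer is built from minimax concave penalties. Without noise, no such regularizer lowers the leading-order sample size of the $\ell_1$-norm if the non-zero components have equal magnitudes. For every other distribution of magnitudes some regularizer does, by an explicit factor that can be arbitrarily large.

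## 1 INTRODUCTION

Global solutions of non-convex regularized regression can recover a sparse parameter from fewer samples than the $\ell_1$-norm needs. Local methods, however, only find approximate stationary solutions. Pan and Zhang (2013) therefore asked for regularizers that are good for inference and optimization together, and proposed the Lipschitz Sparsity-Yielding (LSY) family. Their advantage over the $\ell_1$-norm comes from a *zero gap*, a lower bound on the non-zero magnitudes. It reaches a computed solution only when that solution happens to be sparse. This leaves a more basic question. At which sample sizes does there exist a regularizer, of any form, with no inaccurate stationary solution?

Earlier work treats particular classes of objectives. Loh and Wainwright (2015) showed that all stationary points of suitable weakly convex regularizers are accurate when $m\ge Cs\log n$. Zhang *et al.* (2017) found bad local minimizers for all separable regularizers, on a specially constructed design. For Gaussian designs, Gamarnik and Zadik (2017) located, up to constants, the sample size at which $\ell_0$-constrained least squares loses its spurious local minimizers. Montanari and Saeed (2026) study when a given empirical risk has a trivial landscape. The closest lower bound is that of Celentano and Montanari (2022): when $m$ is proportional to $n$, convex regularizers cannot outperform Bayesian approximate message passing (AMP). Tan *et al.* (2026) extended it to other designs, still under convexity. Celentano *et al.* (2020) proved a related bound for first order methods with a fixed number of steps.

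In this paper we optimize over all regularizers and find the exact constant. Our contributions are the following.

- We give a formula for the smallest error that can hold at all approximate stationary solutions (Section 2).
- We prove the lower bound for arbitrary regularizers (Section 3). The inaccurate solutions can be taken to be exact local minimizers for LSY regularizers. The same holds for every regularizer if the loss is truncated below at an arbitrarily small level.
- We construct a regularizer that attains the bound (Section 4).
- We show that the gain over the $\ell_1$-norm comes from the spread of the magnitudes, while the zero gap only pays for the noise (Section 5).

The formula itself has the form of the fixed-point conditions known for AMP with sublinear sparsity (Takeuchi, 2024) and for successive decoding of superposition codes (Joseph and Barron, 2014). Those works analyze specific algorithms. Here the formula is shown to govern the landscapes of all regularized objectives.

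## 2 GOOD REGULARIZERS

We observe $y=X\theta^*+\sigma e$, where $X\in\mathbb R^{m\times n}$ and $e\in\mathbb R^m$ have independent $N(0,1)$ entries and $\sigma\ge0$ is fixed. We let
$$s\to\infty,\qquad n/s\to\infty,\qquad \frac{m}{2s\log(n/s)}\to\beta\in(0,\infty).$$
Hence $s=o(m)$ and $m=o(n)$. We write $\|\cdot\|$ for the Euclidean norm and "w.h.p." for "with probability tending to one".

The non-zero magnitudes of $\theta^*$ are $\mu_1/\sqrt s,\dots,\mu_s/\sqrt s$, where $0<\mu_j\le\mu_{\max}$ for a constant $\mu_{\max}$. The empirical distribution of the $\mu_j$ converges to that of a random variable $\mu$. The positions and signs are uniformly random and independent of $(X,e)$, so that the regularizer cannot know them. The support is $\mathcal S$.

**Definition 1 (Regularizer)** *A regularizer is a sequence of lower semicontinuous functions $r:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$ and not depending on the data, that equal $+\infty$ outside a ball $\|\theta\|\le B$. The radius $B$ is any constant.*

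A regularizer may use full knowledge of $\sigma$ and the $\mu_j$. The objective is
$$\mathcal F(\theta)=\mathcal L(\theta)+r(\theta),\qquad \mathcal L(\theta)=\frac1{2m}\|y-X\theta\|^2 .$$
We use the approximate stationarity of Pan and Zhang (2013), normalized by the length of the direction.

**Definition 2** *A point $\theta$ with $\mathcal F(\theta)<\infty$ is a $\varphi$-approximate stationary ($\varphi$-AS) solution if, for all $d$,*
$$\liminf_{t\downarrow0}\frac{\mathcal F(\theta+td)-\mathcal F(\theta)}{t}\ge-\varphi\|d\| .$$

**Definition 3** *An error $E$ is attainable if there are a regularizer and a constant $\varphi>0$ such that w.h.p. every $\varphi$-AS solution has $\|\theta-\theta^*\|^2\le E$. Let $E_{\rm opt}$ be the infimum of the attainable errors. Good regularizers exist if $E_{\rm opt}=0$.*

Define
$$H(x)=\mathbb E[\mu^2\mathbf 1\{\mu\le x\}],\qquad \mathcal E(\beta)=\sup\{H(x):x>0,\ \sigma^2+H(x)>\beta x^2\},$$
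with $\sup\emptyset=0$. The function $\mathcal E$ is non-increasing.

**Theorem 1** *We have $\mathcal E(\beta)\le E_{\rm opt}\le\lim_{\beta'\uparrow\beta}\mathcal E(\beta')$. In particular, $E_{\rm opt}=\mathcal E(\beta)$ at every continuity point of $\mathcal E$.*

The two inequalities follow from Theorems 3 and 4.

## 3 SPURIOUS SOLUTIONS

The obstruction does not depend on sparsity. It appears whenever part of the parameter cannot be estimated in a plain denoising problem.

**Definition 4** *Let $(c,u)$ be random vectors with $\|u\|=1$. We say that $u$ is hidden at level $\gamma$ given $c$ if $\langle v,u\rangle\to0$ in probability for every possibly randomized estimator $v$, with $\|v\|\le1$, computed from $c$ and $Y=\sqrt{\gamma m}\,u+N(0,I_n)$.*

Write $\mathcal F_\varphi=\max\{\mathcal L,\varphi\}+r$. This objective differs from $\mathcal F$ only at points that almost interpolate the data. In the next theorem, $m\to\infty$ and $n\ge2$ is arbitrary.

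**Theorem 2** *Let $\theta^*=c+\rho_nu$, where $(c,u)$ is independent of $(X,e)$, $\|c\|$ is bounded, $\langle c,u\rangle=0$, and the numbers $\rho_n$ tend to $\rho>0$. Suppose that $u$ is hidden at some level $\gamma>\rho^2/(\rho^2+\sigma^2)$ given $c$. For every regularizer, every $\varphi>0$ and every sufficiently small $\eta>0$, w.h.p.:*

1. *the minimum of $\mathcal F_\varphi$ over $\{\langle\theta,u\rangle\le\eta\}$ is finite and is attained at a point with $\langle\theta,u\rangle<\eta$;*
2. *$\mathcal F$ has a $\varphi$-AS solution with $\langle\theta,u\rangle<\eta$.*

The proof builds a second data set whose objective agrees with the true one on the hyperplane $\langle\theta,u\rangle=\eta$. These data reveal no more than $Y$ does, so even their global solution is almost orthogonal to $u$. Near $u^\perp$, the second objective is the true one with extra noise. We show that removing noise lowers the minimum for every regularizer. Hence the true objective is no larger near $u^\perp$ than anywhere on the hyperplane.

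For sparse parameters we take $c$ to be the large components and obtain the following.

**Theorem 3** *In the model of Section 2, fix any regularizer and any $\epsilon,\varphi>0$. W.h.p. the set $\{\theta:\|\theta-\theta^*\|^2\ge\mathcal E(\beta)-\epsilon\}$ contains:*

1. *a $\varphi$-AS solution of $\mathcal F$;*
2. *a local minimizer of $\mathcal F_\varphi$;*
3. *a local minimizer of $\mathcal F$ itself, if $r(\theta)=\sum_iR(|\theta_i|)$ on its ball, where $R$ is concave and non-decreasing, $R'$ is $\nu_0$-Lipschitz, and $R'(0)\ge a_0/\sqrt s$ for constants $\nu_0,a_0>0$.*

Part 3 covers the LSY penalties with bounded Lipschitz constants whose slope at zero is at least of the usual order $\sqrt{\log(n/s)/m}$.

## 4 AN OPTIMAL REGULARIZER

Path-following methods lower the level $\lambda$ of a concave penalty gradually (Zhang, 2010; Wang *et al.*, 2014). We place such a path inside a single regularizer. We then truncate the regularizer so that all points away from the path are led to its start.

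Fix $\beta'<\beta$ and $\lambda_0>0$ such that
$$\sigma^2+H(x)\le\beta'x^2\quad\text{for all }x\ge\lambda_0. \tag{1}$$
Let $\lambda_1=\lambda_0+\mu_{\max}$. Choose small constants $\delta_1,\delta_2,\delta_3$ in this order, each sufficiently small given the previous ones. Put $\nu=1/(1+\delta_1^2)$ and $\omega_i=1+\delta_1i/n$. The minimax concave penalty (Zhang, 2010) with these weights is
$$p_\lambda(a)=\sum_{i=1}^n\int_0^{|a_i|}\Big(\frac{\lambda\omega_i}{\sqrt s}-\nu t\Big)_+dt .$$
The weights break ties between equal magnitudes.

Let $\omega$ be uniform on $[1,1+\delta_1]$ and independent of $\mu$. Let $\mu_\lambda$ be the minimizer over $x\ge0$ of $\frac12(\mu-x)^2+\int_0^x(\lambda\omega-\nu t)_+dt$, and let $g_\lambda$ be the minimum. Define
$$k(\lambda)=\mathbb P(\mu>\lambda\omega),\qquad \tau_\lambda^2=\sigma^2+\mathbb E(\mu-\mu_\lambda)^2,\qquad v(\lambda)=\sigma^2/2+\mathbb Eg_\lambda .$$
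These predict the sparsity, the squared residual and the objective value along the path.

Let $\mathcal D$ be the compact set of pairs $(a,\lambda)$ with $\lambda\in[\lambda_0,\lambda_1]$ and
$$\|a\|\le\mu_{\max}+1,\qquad \frac1s\sum_i\min\Big\{1,\frac{\sqrt s|a_i|}{\delta_1}\Big\}\le k(\lambda)+\delta_1,\qquad p_\lambda(a)\ge v(\lambda)-\frac{\tau_\lambda^2}2-\delta_1. \tag{2}$$
It contains $(0,\lambda_1)$. On the ball of radius $B=\mu_{\max}+2$, set $r=\delta_3\min\{r_0,r_1\}$, where
$$r_0(\theta)=\min_{(a,\lambda)\in\mathcal D}\Big\{\frac n{2m}\|\theta-a\|^2+p_\lambda(a)-v(\lambda)+\frac{\delta_2\lambda}{2\lambda_1}\Big\},\qquad r_1(\theta)=\delta_2\Big(1+\frac{\|\theta\|}B\Big). \tag{3}$$

**Theorem 4** *For every $\beta'<\beta$ and $\epsilon>0$, the constants can be chosen so that, with $\varphi=\delta_3^2$, w.h.p. every $\varphi$-AS solution satisfies $\|\theta-\theta^*\|^2\le\mathcal E(\beta')+\epsilon$.*

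Since $m=o(n)$, the very short vector $\theta-a$ absorbs the residual of $a$. Thus $r_0$ measures the fit of $a$ without seeing the data. Where the fit is worse than predicted, the convex function $r_1$ is active. Elsewhere $a$ is close to the path, and the last term of $r_0$ pushes $\lambda$ down to $\lambda_0$.

## 5 EXAMPLES

Theorem 1 gives the sample size at which good regularizers begin to exist.

**Corollary 1** *Suppose $\mathbb P(\mu>0)>0$, and let*
$$\beta^*=\sup_{x:\,H(x)>0}\frac{\sigma^2+H(x)}{x^2}.$$
*Good regularizers exist if $\beta>\beta^*$, and do not exist if $\beta<\beta^*$.*

Table 1: Thresholds for some distributions of magnitudes.

| Distribution of $\mu$ | Noise | $\beta^*$ |
|---|---|---|
| $\mu=1$ | $\sigma\ge0$ | $1+\sigma^2$ |
| uniform on $[0,1]$ | $\sigma=0$ | $1/3$ |
| $\log\mu$ uniform on $[-K,0]$ | $\sigma=0$ | $(1-e^{-2K})/(2K)$ |
| zero gap $\operatorname{ess\,inf}\mu=\rho>0$ | $\sigma\ge0$ | between $\sigma^2/\rho^2$ and $1+\sigma^2/\rho^2$ |

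Without noise, exact recovery by the $\ell_1$-norm has threshold $\beta=1$ whatever the magnitudes are (Donoho and Tanner, 2009; Amelunxen *et al.*, 2014). In comparison, $\beta^*=\sup_xH(x)/x^2\le1$, with equality only if $\mu$ is constant.

The first row is the $\pm1$ model in the experiments of Pan and Zhang (2013). It has the largest possible zero gap for its norm. Yet for $\beta<1+\sigma^2$, every regularizer has a $\varphi$-AS solution that is asymptotically no better than the zero vector. This value agrees with the AMP threshold of Takeuchi (2024), who also observed that equal magnitudes are the worst case for AMP.

## 6 CONCLUSION

We have determined the best accuracy that a regularizer can guarantee at all of its approximate stationary solutions. Non-convexity can lower the sample size without creating spurious solutions, but only down to $2\beta^*s\log(n/s)$.

The results are asymptotic and concern Gaussian designs and bounded domains. The optimal regularizer is not separable and uses $\sigma$ and the distribution of $\mu$, and we make no claim about running time. It remains open whether a separable penalty can reach $\beta^*$ for every distribution, and whether Theorem 3.2 holds for all regularizers without truncating the loss.

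## 7 APPENDIX

A Gaussian vector or matrix has independent $N(0,1)$ entries. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle\xi,x\rangle$ for Gaussian $\xi$. We use the following standard facts (Gordon, 1988; Vershynin, 2018), in which $A$ is a Gaussian matrix with $d$ rows.

- *Concentration.* A $K$-Lipschitz function of a Gaussian vector deviates from its mean by more than $Kt$ with probability at most $2e^{-t^2/2}$.
- *Sudakov–Fernique.* Of two centered Gaussian processes, the one with larger $L^2$ increments has the larger expected supremum.
- *Chevet.* $\mathbb E\sup_{x\in T}\|Ax\|\le\sqrt d\,\sup_{x\in T}\|x\|+w(T)$.
- *Gordon.* If $T$ consists of unit vectors, then $\sup_{x\in T}\big|\|Ax\|-\sqrt d\big|\le w(T)+1+t$ with probability at least $1-2e^{-t^2/2}$.

### 7.1 Proof of Theorem 2

We first show that reducing the noise strictly improves the best fit over any fixed set. Let $g\in\mathbb R^m$ and $G$ be an independent Gaussian vector and matrix. For a non-empty bounded set $\mathcal A$ of pairs $(v,D)$, put
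$$M_\alpha=\inf_{(v,D)\in\mathcal A}\big\{\|\alpha g-Gv\|/\sqrt m-D\big\}.$$

**Lemma 1** *Fix $0<\alpha<\alpha'$ and $B_0,D_0>0$. There is $\zeta>0$ with the following property. Suppose that $\|v\|\le B_0$ and $D\ge D_0$ on $\mathcal A$, and that $\mathbb P(M_{\alpha'}\le\zeta)\ge p$ for a fixed $p>0$. Then $M_\alpha\le-\zeta$ w.h.p. as $m\to\infty$, uniformly in $\mathcal A$ and in the dimension of $v$.*

The second step of the proof is related to perturbation arguments for near-maximizers of Gaussian fields (Ding *et al.*, 2015).

*Proof.* Define $\psi\in(0,\pi/2)$ by $\cos\psi=\alpha/\alpha'$, and put
$$K=\sqrt{\alpha^2+B_0^2},\quad w_0=\frac{\alpha'\sin\psi}6,\quad c_1=\frac{\alpha w_0}{2K},\quad c_2=K+2w_0,\quad t=\frac{c_1D_0}{c_2^2}.$$
Take $\zeta=\min\{K/2,\ w_0^2/(4K),\ tc_1/10\}$.

Both $M_\alpha$ and $M_{\alpha'}$ are $O(m^{-1/2})$-Lipschitz in $(g,G)$. By concentration, $M_{\alpha'}<2\zeta$ w.h.p., and it suffices to prove $\mathbb P(M_\alpha\le-2\zeta)\ge1/5$ for large $m$. A single pair with $D>2K$ already gives the conclusion, so assume that $D\le2K$ on $\mathcal A$.

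*Step 1: the set of good fits is wide.* Let $\hat g=g/\|g\|$ and $\xi=G^T\hat g$, and let $\xi'$ be an independent Gaussian vector. Put
$$\xi_1=\xi\cos\psi+\xi'\sin\psi,\qquad \xi_2=\xi'\cos\psi-\xi\sin\psi,\qquad G_1=G+\hat g(\xi_1-\xi)^T .$$
The pair $(g,G_1)$ is distributed as $(g,G)$ and is independent of $\xi_2$. W.h.p. we can choose $(v,D)\in\mathcal A$, as a function of $(g,G_1)$, with $\|\alpha'g-G_1v\|\le(D+2\zeta)\sqrt m$. By independence, $\langle\xi_2,v\rangle=o(\sqrt m)$ w.h.p.

Let $b=\langle\hat g,\alpha'g-G_1v\rangle/\sqrt m$. The vectors $\alpha g-Gv$ and $\alpha'g-G_1v$ agree on $g^\perp$, and the component of the first along $\hat g$ is $(b\cos\psi+o(1))\sqrt m$. Hence w.h.p.
$$\frac{\|\alpha g-Gv\|^2}m\le(D+2\zeta)^2-b^2\sin^2\psi+o(1),\qquad \frac{\langle\xi',v\rangle}{\sqrt m}=(\alpha'-b)\sin\psi+o(1).$$
If $b\ge\alpha'/2$, the first bound and $D+2\zeta\le3K$ give $M_\alpha\le2\zeta-w_0^2/K\le-2\zeta$. We are done if this case has probability at least $1/4$.

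Otherwise, with probability at least $3/4-o(1)$, the set
$$N=\{v:\ (v,D)\in\mathcal A\text{ and }\|\alpha g-Gv\|\le(D+3\zeta)\sqrt m\text{ for some }D\}$$
contains a point with $\langle\xi',v\rangle\ge2w_0\sqrt m$. The set $N$ is independent of $\xi'$. Concentration in $\xi'$ therefore gives $w(N)>w_0\sqrt m$ with probability at least $2/3$.

*Step 2: width gives a better fit.* Condition on such a matrix $W=[g,G]$. Adding one point to a non-empty subset of $N$ increases its width by at most $B_0$. So there is a finite $N_0\subset N$ with $w_0\sqrt m\le w(N_0)\le w_0\sqrt m+B_0$.

For $v\in N_0$, let $x_v=(\alpha,-v)$, and let $n_v$ be a unit vector with $Wx_v=\|Wx_v\|n_v$. By the triangle and Cauchy–Schwarz inequalities,
$$\|v-v'\|\le\|n_vv^T-n_{v'}v'^T\|_F+B_0\|n_v-n_{v'}\|\le\frac K\alpha\|n_vx_v^T-n_{v'}x_{v'}^T\|_F .$$
Let $W'$ be an independent Gaussian matrix of the size of $W$. The Sudakov–Fernique and Chevet inequalities give
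$$\mathbb E\max_{N_0}(-n_v^TW'x_v)\ge2c_1\sqrt m,\qquad \mathbb E\max_{N_0}\|W'x_v\|\le(K+w_0)\sqrt m+B_0 .$$
By concentration, w.h.p. some $v\in N_0$ has $n_v^TW'x_v\le-c_1\sqrt m$ and $\|W'x_v\|\le c_2\sqrt m$. Write $\varrho=\|Wx_v\|/\sqrt m$ and $\bar D=D+3\zeta$, so that $0\le\varrho\le\bar D$. Then
$$\|(W+tW')x_v\|^2/m\le\varrho^2-2tc_1\varrho+t^2c_2^2\le(\bar D-tc_1/2)^2 .$$
By convexity, the last inequality needs checking only at the endpoints. At $\varrho=\bar D$ it follows from $t^2c_2^2\le tc_1\bar D$. At $\varrho=0$ it follows from $tc_1\le tc_2\le D_0/4$.

The matrix $(W+tW')/\sqrt{1+t^2}$ is distributed as $W$. Hence $M_\alpha\le3\zeta-tc_1/2\le-2\zeta$ with probability at least $1/2$. □

We now prove the theorem. Write $q(\theta)=\langle\theta,u\rangle$. Take $\eta<\rho/2$ so small that
$$\kappa^2=\frac{\rho_n^2}{\rho_n^2+\sigma^2-2\rho_n\eta}$$
has a limit below $\gamma$. With an independent Gaussian vector $z$, define
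$$X'=X+\kappa zu^T,\qquad y'=y+\kappa\eta z .$$
Let $\mathcal F'_\varphi$ be the truncated objective for these data. Since
$$y'-X'\theta=y-X\theta+\kappa(\eta-q(\theta))z,$$
we have $\mathcal F'_\varphi=\mathcal F_\varphi$ on $\{q=\eta\}$.

*The new data hide $u$.* Put $\alpha_n^2=\rho_n^2+\sigma^2$ and $\alpha_n'^2=\alpha_n^2+\kappa^2\eta^2$. Given $(c,u)$, both $g=(y-Xc)/\alpha_n$ and $g'=(y'-X'c)/\alpha'_n$ are Gaussian vectors. The definition of $\kappa$ gives $(\rho_n+\kappa^2\eta)^2=\kappa^2\alpha_n'^2$. Therefore a row of $X'$ has covariance $I+\kappa^2uu^T$, and its covariance with the corresponding entry of $g'$ is $\kappa u$. It follows that
$$X'=\kappa g'u^T+Z,$$
where $Z$ is Gaussian and independent of $(g',c,u)$.

Given $g'$, the only part of $X'$ that depends on $u$ is $X'^Tg'/\|g'\|=\kappa\|g'\|u+N(0,I_n)$. W.h.p. $\kappa^2\|g'\|^2\le\gamma m$. On this event, $(X',y')$ can be simulated from $(c,Y)$ by scaling $Y$ and adding independent noise. A measurably chosen global minimizer of $\mathcal F'_\varphi$ has norm at most $B$, so Definition 4 applies to it. For each fixed $\delta>0$, w.h.p.
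$$\Psi':=\min_{|q|\le\delta}\mathcal F'_\varphi=\min\mathcal F'_\varphi\le\min_{q=\eta}\mathcal F_\varphi,\qquad\Psi'<\infty. \tag{4}$$

*Removing the extra noise.* Condition on $(c,u)$. Write $\theta=c+q(\theta)u+v(\theta)$ with $v(\theta)\perp u$, and let $G$ be the restriction of $X$ to $u^\perp$. It is independent of $(g,g')$, and
$$y-X\theta=\alpha_ng-Gv-qXu,\qquad y'-X'\theta=\alpha_n'g'-Gv-qX'u .$$
Let $\alpha<\alpha'$ be the limits of $\alpha_n$ and $\alpha'_n$. Take $\zeta$ from Lemma 1, with $D_0=\sqrt{2\varphi}$ and a constant $B_0\ge B+\|c\|$. Choose $\delta\le\eta/2$ with $3\delta\sqrt{1+\gamma}\le\zeta/2$. W.h.p., on the whole slab $|q|\le\delta$, the two residuals are within $\zeta\sqrt m/2$ of $\alpha g-Gv$ and $\alpha'g'-Gv$, respectively.

We claim that $\Psi:=\min_{|q|\le\delta}\mathcal F_\varphi\le\Psi'$ w.h.p. This is trivial if $r=\infty$ on the slab. Otherwise fix $p\in(0,1)$, and let $\ell$ be a conditional $p$-quantile of $\Psi'$, so that $\mathbb P(\Psi'<\ell)\le p\le\mathbb P(\Psi'\le\ell)$. Consider
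$$\mathcal A=\Big\{\big(v(\theta),\sqrt{2(\ell-r(\theta))}\big):\ |q(\theta)|\le\delta,\ r(\theta)\le\ell-\varphi\Big\}.$$
For large $m$, the bound $\mathbb P(\Psi'\le\ell)\ge p$ gives $\mathbb P(M_{\alpha'}\le\zeta)\ge p/2$. Lemma 1 gives $M_\alpha\le-\zeta$ w.h.p., and hence $\Psi\le\ell$ w.h.p. Thus $\mathbb P(\Psi>\Psi')\le p+o(1)$, uniformly in $(c,u)$. Since $p$ is arbitrary, the claim follows.

Together with (4), we have w.h.p.
$$\min_{|q|\le\eta/2}\mathcal F_\varphi\le\min_{q=\eta}\mathcal F_\varphi, \tag{5}$$
and the left side is finite. This proves part 1.

For part 2, apply (5) with truncation level $\varphi_0=\varphi\eta/4$. Since $\mathcal F\le\mathcal F_{\varphi_0}\le\mathcal F+\varphi_0$,
$$\min_{|q|\le\eta/2}(\mathcal F+\varphi q)<\min_{q=\eta}(\mathcal F+\varphi q).$$
So $\mathcal F+\varphi q$ has a local minimizer in $\{q<\eta\}$. As $q$ is 1-Lipschitz, this point is a $\varphi$-AS solution of $\mathcal F$. □

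### 7.2 Proof of Theorem 3

We first record estimates for the design, which are also used in Section 7.3. Write $\|v\|_*=\|v\|_1/\sqrt s$ and $\bar{\mathcal S}=\{1,\dots,n\}\setminus\mathcal S$. Let $V$ be the span of $e$ and the columns $X_{\mathcal S}$, and let $P_V$ be the projection onto $V$.

**Lemma 2** *Fix $K>0$. W.h.p. the following hold uniformly.*

(a) *For $x\in\mathbb R^{n+1}$,*
$$\big|\,\|[X,e]x\|/\sqrt m-\|x\|\,\big|\le o(1)\|x\|+(\beta^{-1/2}+o(1))\|x_{\bar{\mathcal S}}\|_* .$$

(b) *For $v$ supported on $\bar{\mathcal S}$,*
$$\|P_VXv\|/\sqrt m\le o(1)\|v\|+(\beta^{-1/2}+o(1))\|v\|_* .$$

(c) *If $\|a\|\le K$ and $a$ has $fs\le Ks$ non-zero components in $\bar{\mathcal S}$, then*
$$2\mathcal L(a)\ge e^{-f/\beta}\big(\sigma^2+\|(a-\theta^*)_{\mathcal S}\|^2\big)-o(1).$$

*Proof.* Let $\Lambda=\log(n/s)$ and fix $\delta>0$. For a unit vector $x$,
$$\langle\xi,x\rangle\le\|\xi_{\mathcal S\cup\{n+1\}}\|+\big\|(|\xi_{\bar{\mathcal S}}|-\sqrt{2\Lambda})_+\big\|+\sqrt{2\Lambda s}\,\|x_{\bar{\mathcal S}}\|_* .$$
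The first two terms have expectation $O(\sqrt s)$. So the unit vectors with $\|x_{\bar{\mathcal S}}\|_*\le j\delta$ have width at most $O(\sqrt s)+j\delta\sqrt{2\Lambda s}$. Apply Gordon's inequality with $t=j\delta^2\sqrt m$, and take a union bound over $j\ge1$. Since $\delta$ is arbitrary, (a) follows. Given $V$, the matrix $P_VX_{\bar{\mathcal S}}$ is Gaussian with $s+1=o(m)$ rows in an orthonormal basis of $V$. The same argument gives (b).

For (c), condition on $V$. Fix a unit vector $z\in V$ and $J\subset\bar{\mathcal S}$ with $1\le|J|=j\le Ks$. The squared distance from $z$ to the span of $X_J$ has distribution $\mathrm{Beta}(\frac{m-j}2,\frac j2)$. Its moment of order $1-\frac{m-j}2$ is
$$\frac{\Gamma(m/2)}{\Gamma((m-j)/2)\,\Gamma(j/2+1)}=e^{o(m)}.$$
By Markov's inequality, it is below $e^{-j/(\beta s)-\delta}$ with probability at most $\exp(-j\Lambda-\delta m/2+o(m))$. There are at most $\exp(j\Lambda+O(s))$ sets of size $j$, and the unit sphere of $V$ has a $\delta$-net of size $e^{O(s)}$. A union bound, with $\delta$ arbitrary, gives
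$$\operatorname{dist}(z,\operatorname{span}X_J)\ge(e^{-|J|/(2\beta s)}-o(1))\|z\|$$
for all $z\in V$ and all such $J$. Take $z=X_{\mathcal S}(\theta^*-a)_{\mathcal S}+\sigma e$ and use (a). □

We turn to the theorem. If $\mathcal E(\beta)=0$, global minimizers suffice. Otherwise choose $x$ with
$$\sigma^2+H(x)>\beta x^2,\qquad \rho^2:=H(x)>\max\{0,\mathcal E(\beta)-\epsilon/2\}.$$
Increasing $x$ slightly, we may assume $\mathbb P(\mu=x)=0$. Let $c$ consist of the components of $\theta^*$ with magnitude above $x/\sqrt s$, and write the rest as $\rho_nu$ with $\|u\|=1$. Then $\rho_n\to\rho$. Choose
$$\frac{\rho^2}{\rho^2+\sigma^2}<\gamma<\frac{\rho^2}{\beta x^2}.$$

We check that $u$ is hidden at level $\gamma$. This is a form of the classical threshold for sparse denoising (Donoho *et al.*, 1992). Generate the support by drawing $s$ random disjoint groups of $N=\lfloor n/s\rfloor$ coordinates, and then a uniform position $i_j$ in group $j$. Reveal the groups, the signs and $c$. For each remaining group, the value $u_{i_j}$ is known, and $\gamma mu_{i_j}^2\le(2-2\delta)\log N$ for some fixed $\delta>0$.

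Given $Y$, the positions are independent. The posterior $\pi_j$ in group $j$ is increasing in $\operatorname{sign}(u_{i_j})Y_i$. W.h.p. this statistic is below $\sqrt{(2-\delta)\log N}$ at $i_j$, while a diverging number of other coordinates in the group exceed that level. Hence $\mathbb E\|\pi_j\|^2=\mathbb E\pi_j(i_j)\to0$, uniformly in $j$. For an estimator $v$ with $\|v\|\le1$, separating the posterior mean and variance gives
$$\mathbb E\langle v,u\rangle^2\le\sum_ju_{i_j}^2\,\mathbb E\|\pi_j\|^2+\max_ju_{i_j}^2\to0 .$$

Theorem 2 now applies. Every point with $\langle\theta,u\rangle\le\eta$ has $\|\theta-\theta^*\|\ge\rho_n-\eta$. Taking $\eta$ small proves parts 1 and 2.

For part 3, let $\theta$ minimize $\mathcal F$ over $\{\langle\theta,u\rangle\le\eta\}$. We show that $\mathcal L(\theta)>\varphi_0$ w.h.p. for a small constant $\varphi_0$. Then $\mathcal F$ and $\mathcal F_{\varphi_0}$ have the same minimum over this half-space. The point given by Theorem 2.1 therefore also minimizes $\mathcal F$ there, and it is a local minimizer of $\mathcal F$.

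Suppose $\mathcal L(\theta)\le\varphi_0$. Shrinking $\theta$ towards zero is feasible, so
$$\sum_i|\theta_i|R'(|\theta_i|)\le\langle y-X\theta,X\theta\rangle/m\le C\sqrt{\varphi_0},$$
where $C$ does not depend on $\varphi_0$. Split $\theta=\theta'+\theta''$, where $\theta''$ contains the components of magnitude at most $a_0/(2\nu_0\sqrt s)$. On these components $R'\ge a_0/(2\sqrt s)$. Thus $\|\theta''\|_*$ and $\|\theta''\|^2$ are at most $C\sqrt{\varphi_0}$, and Lemma 2(a) gives $\mathcal L(\theta')\le C\sqrt{\varphi_0}$.

On the other hand, $\theta'$ has at most $(2\nu_0B/a_0)^2s$ non-zero components, and $\|(\theta'-\theta^*)_{\mathcal S}\|\ge\rho_n-\eta-\|\theta''\|\ge\rho/4$. By Lemma 2(c), $\mathcal L(\theta')$ is at least a positive constant independent of $\varphi_0$. This is a contradiction for small $\varphi_0$. □

### 7.3 Proof of Theorem 4

Let $x'=\sup\{x>0:\sigma^2+H(x)>\beta'x^2\}$. If $H$ jumps at $x'>0$, then $x'$ belongs to this set. Hence $H(x')=\mathcal E(\beta')$ in all cases. By right-continuity, we can choose $\lambda_0>x'$ with $H(\lambda_0)<\mathcal E(\beta')+\epsilon/2$. Then (1) holds. Below, $C$ denotes constants that do not depend on $\delta_1,\delta_2,\delta_3$.

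Put
$$\tau(a)^2=\sigma^2+\|a-\theta^*\|^2,\qquad \Pi_\lambda(a)=\tau(a)^2/2+p_\lambda(a),\qquad \mathcal G_\lambda=\mathcal L+p_\lambda .$$
The function $\Pi_\lambda$ is separable and $(1-\nu)$-strongly convex. Its minimizer $\theta^\lambda$ vanishes exactly where $\sqrt s|\theta_i^*|\le\lambda\omega_i$. It equals $\theta_i^*$ where $\sqrt s|\theta_i^*|\ge\lambda\omega_i/\nu$, and otherwise lies between $0$ and $\theta_i^*$. Write $h=a-\theta^\lambda$ and $\ell=\|a_{\bar{\mathcal S}}\|_*$. Comparing coordinate by coordinate,
$$\Pi_\lambda(a)\ge\Pi_\lambda(\theta^\lambda)+\tfrac{1-\nu}2\|h\|^2+\lambda\ell . \tag{6}$$

The empirical distribution of $(\sqrt s|\theta^*_i|,\omega_i)_{i\in\mathcal S}$ converges in probability to that of $(\mu,\omega)$. Hence, uniformly in $\lambda\in[\lambda_0,\lambda_1]$,
$$\frac{\|\theta^\lambda\|_0}s\to k(\lambda),\quad \tau(\theta^\lambda)\to\tau_\lambda,\quad \Pi_\lambda(\theta^\lambda)\to v(\lambda),\quad (\partial_\lambda p_\lambda)(\theta^\lambda)\to v'(\lambda). \tag{7}$$
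The first quantity is monotone in $\lambda$ with a continuous limit. The others are given by averages of functions that are jointly continuous on a compact set. The last limit also uses the envelope theorem for $g_\lambda$.

**Lemma 3** *Let $c_0=\lambda_0(1-\sqrt{\beta'/\beta})/2$. If $\delta_1$ is small enough, then w.h.p. every $(a,\lambda)\in\mathcal D$ with $\mathcal G_\lambda(a)\le v(\lambda)+\delta_1$ satisfies*
$$\mathcal G_\lambda(a)\ge v(\lambda)+\tfrac{1-\nu}2\|h\|^2+c_0\ell-o(1), \tag{8}$$
*and the directional derivative towards $\theta^\lambda$ satisfies*
$$\mathcal G_\lambda'(a;-h)\le-\tfrac{1-\nu}2\|h\|^2-\big(c_0-2\|h\|/\sqrt\beta\big)\ell+o(1). \tag{9}$$

*Proof.* Let $Q$ be the quantile function of $\mu$. Put $U(t)=\sigma^2+\int_0^tQ^2$ and $t_0=1-k(\lambda)$. The event $\lambda\omega<\mu<\lambda\omega/\nu$ has probability at most $2\delta_1$. Both $\mathbb E[\mu^2\mathbf 1\{\mu\le\lambda\omega\}]$ and $\int_0^{t_0}Q^2$ equal $H(\lambda)$ plus a contribution of mass $t_0-\mathbb P(\mu\le\lambda)$ from magnitudes in $[\lambda,(1+\delta_1)\lambda]$. With (1), this gives
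$$\tau_\lambda^2\le U(t_0)+C\delta_1,\qquad U(t_0)\le\beta'\lambda^2+C\delta_1 . \tag{10}$$
For $t>t_0$ we have $Q(t)\ge\lambda_0$, so $U(t)\le\sigma^2+H(Q(t))\le\beta'Q(t)^2$. Therefore, for almost every $t\in(t_0,1)$,
$$\frac d{dt}\big[e^{-(t-t_0)/\beta}U(t)\big]\ge c_3:=e^{-1/\beta}(1-\beta'/\beta)\lambda_0^2 . \tag{11}$$

We first show that $a$ has little mass outside $\mathcal S$. The hypothesis, the last constraint in (2), and (10) give $2\mathcal L(a)\le U(t_0)+C\delta_1$. Let $a'$ keep the components of $a$ with magnitude at least $\delta_1/\sqrt s$. By (2),
$$\|a'\|_0\le(k(\lambda)+\delta_1)s,\qquad \|a-a'\|_*\le2\delta_1,\qquad\|a-a'\|^2\le2\delta_1^2 .$$
Lemma 2(a) then gives $2\mathcal L(a')\le U(t_0)+C\delta_1$.

Suppose $a'$ has $fs$ non-zero components outside $\mathcal S$. It then vanishes on at least $(t_0+f-\delta_1)s$ coordinates of $\mathcal S$. If $f>\delta_1$, Lemma 2(c) and (11) imply
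$$2\mathcal L(a')\ge e^{-f/\beta}U(t_0+f-\delta_1)-o(1)\ge e^{-\delta_1/\beta}\big(U(t_0)+c_3(f-\delta_1)\big)-o(1).$$
Thus $f\le C\delta_1$, and $\ell\le\sqrt f\|a\|+2\delta_1\le C\sqrt{\delta_1}$.

By Lemma 2(a) and (10), both $\tau(a)$ and $\tau_\lambda$ are at most $\sqrt{\beta'}\lambda+C\sqrt{\delta_1}$. For small $\delta_1$,
$$\lambda-\max\{\tau(a),\tau_\lambda\}/\sqrt\beta\ge c_0 . \tag{12}$$
Lemma 2(a) also gives $\mathcal L(a)\ge\tau(a)^2/2-\tau(a)\ell/\sqrt\beta-o(1)$. Together with (6), (7) and (12), this proves (8).

For (9), note that $z=y-X\theta^\lambda$ belongs to $V$. Lemma 2(a), polarization and Lemma 2(b) yield
$$\frac{\langle z,Xh\rangle}m\le\langle\theta^*-\theta^\lambda,h\rangle+\frac{\tau_\lambda\ell}{\sqrt\beta}+o(1),\qquad \frac{\|Xh\|^2}m\ge\|h\|^2-\frac{2\|h\|\ell}{\sqrt\beta}-o(1).$$
Since $\mathcal L'(a;-h)=\langle z-Xh,Xh\rangle/m$, we obtain
$$\mathcal G_\lambda'(a;-h)\le\Pi_\lambda'(a;-h)+(\tau_\lambda+2\|h\|)\ell/\sqrt\beta+o(1).$$
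By convexity, $\Pi'_\lambda(a;-h)\le\Pi_\lambda(\theta^\lambda)-\Pi_\lambda(a)$. Now (6) and (12) give (9). □

We can now prove the theorem. Since $m=o(n)$, w.h.p. $\|XX^T/n-I\|_{\rm op}=o(1)$. Let $\theta$ be a $\varphi$-AS solution. Any function that bounds $\mathcal F$ from above and agrees with it at $\theta$ inherits the inequality of Definition 2. There are two cases.

**Case 1: $r_1(\theta)\le r_0(\theta)$.** Then $\theta$ is $\varphi$-AS for the convex function $\mathcal L+\delta_3r_1$ on the ball. The point $\theta^+=X^T(XX^T)^{-1}y$ has zero loss, and
$$\frac n{2m}\|\theta^+\|^2=\mathcal L(0)+o(1)=v(\lambda_1)+o(1).$$
Put $c_4=\delta_2\delta_3/B$. Convexity gives $c_4\|\theta^+\|\ge c_4\|\theta\|-\varphi(\|\theta\|+\|\theta^+\|)$. Using the pair $(0,\lambda_1)$ in (3),
$$r_0(\theta)\le\Big[\Big(\frac{c_4+\varphi}{c_4-\varphi}\Big)^2-1\Big]v(\lambda_1)+\frac{\delta_2}2+o(1).$$
As $\varphi/c_4=B\delta_3/\delta_2$, the right side is below $\delta_2\le r_1(\theta)$ for small $\delta_3$. This case is therefore impossible.

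**Case 2: $r_0(\theta)<r_1(\theta)\le2\delta_2$.** Let $(a,\lambda)$ attain the minimum in (3), and put $b=\theta-a$. Then $(n/m)\|b\|^2\le C$. Hence $\|b\|=o(1)$, $\|Xb\|\le C\sqrt m$, and $\theta$ is interior to the ball.

Varying $\theta$ with $(a,\lambda)$ fixed gives
$$\big\|X^T(y-X\theta)/m-\delta_3(n/m)b\big\|\le\varphi .$$
Multiply the vector inside the norm by $(m/n)X$. Up to errors of norm $o(\sqrt m)$, we obtain
$$y-X\theta=\delta_3Xb,\qquad y-Xa=(1+\delta_3)Xb . \tag{13}$$
Therefore $\mathcal L(a)=(1+\delta_3)^2\frac n{2m}\|b\|^2+o(1)$, and
$$\mathcal G_\lambda(a)-v(\lambda)\le r_0(\theta)+C\delta_3+o(1)\le3\delta_2 .$$

Lemma 3 applies, and (8) gives $\frac{1-\nu}2\|h\|^2+c_0\ell\le4\delta_2$. Note that $\|h\|_*\le\|h\|+\ell$. With respect to $\|\cdot\|_*$, the second function in (2) is $\delta_1^{-1}$-Lipschitz and $p_\lambda$ is $2\lambda_1$-Lipschitz. By (7), for small $\delta_2$ all three inequalities in (2) are strict at $(a,\lambda)$. Also $2\|h\|/\sqrt\beta\le c_0/2$.

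We may thus move $\theta$ and $a$ together in the direction $-h$. This gives
$$\langle y-X\theta,Xh\rangle/m+\delta_3\,p_\lambda'(a;-h)\ge-\varphi\|h\| .$$
Divide by $\delta_3$, and use (13), $\|Xh\|\le C\sqrt m$ and $\varphi=\delta_3^2$. We get $\mathcal G'_\lambda(a;-h)\ge-C\delta_3$. By (9),
$$(1-\nu)\|h\|^2+c_0\ell\le C\delta_3 . \tag{14}$$

It remains to identify $\lambda$. The function
$$\partial_\lambda p_\lambda(a)=\sum_i\frac{\omega_i}{\sqrt s}\min\Big\{|a_i|,\frac{\lambda\omega_i}{\nu\sqrt s}\Big\}$$
is 2-Lipschitz in $a$ for $\|\cdot\|_*$. By (7), the derivative in $\lambda$ of the expression minimized in (3) is at least $\delta_2/(2\lambda_1)-2\|h\|_*-o(1)$. By (14), this is positive for small $\delta_3$. The constraints (2) are strict and continuous in $\lambda$, so minimality forces $\lambda=\lambda_0$.

Finally,
$$\|\theta-\theta^*\|\le\|\theta^{\lambda_0}-\theta^*\|+\|h\|+\|b\|\le\sqrt{H\big(\lambda_0(1+\delta_1)/\nu\big)}+\|h\|+o(1).$$
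By the right-continuity of $H$ and (14), the square of the right side is at most $\mathcal E(\beta')+\epsilon$ once $\delta_1,\delta_2,\delta_3$ are small enough. □
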